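\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{trace}
\newcommand{\ub}[1]{\underline{#1}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\hphi}{\widehat{\bm{\phi}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}

\title{A Short Regret Proof for Multi-Agent On-Line Extremum Seeking Using Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\mathcal{O}(\sqrt{K}\log K)$ regret bound of Du, Qian, Claudel and Sun for the D-UCB algorithm, by which a team of agents tracks the largest values of an evolving field. The proof uses two facts about the Kalman filter: a matrix inequality that limits the information gained in one step, and Bayes' rule evaluated at the true state. It imports no concentration inequality and needs a single lemma. The resulting bound is explicit and allows a smaller confidence radius. We also show that the original radius is too small to be a confidence radius when the noise bound is very small, and we give a normalization of that bound which removes the defect.
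\end{abstract}

\section{Introduction}

In extremum seeking, mobile sensors must find the places where an unknown field, such as a pollutant concentration, is largest. When the field moves and the sensors are noisy, the agents have to estimate it and follow its peaks at the same time. Their performance is then measured by the regret, i.e., the total field value they lose against a team that always knows where the peaks are.

Many existing methods steer the agents along estimated gradients~\cite{li2014,atanasov2015} and therefore find local extrema. Confidence bounds were used in~\cite{rolf2020} to locate the strongest sources of a static field with one agent. For several agents and a field with known linear dynamics, Du, Qian, Claudel and Sun~\cite{du2021} introduced the \emph{dummy confidence upper bound} (D-UCB), which adds to each Kalman estimate a multiple of its standard deviation. Their main theorem bounds the regret after $K$ steps by $\mathcal{O}(\sqrt{K}\log K)$ with high probability. The proof passes through seven lemmas and takes its probabilistic core from the self-normalized martingale inequality of~\cite{abbasi2011}. A later paper~\cite{du2023} extends the framework to disturbed fields by means of a discounted filter.

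In this paper we prove the theorem of~\cite{du2021} directly. Suppose for a moment that the initial field were drawn from the Gaussian prior of the filter. By Bayes' rule, the likelihood ratio between the real experiment and this imagined one equals the factor by which the filter has changed its density at the true state. A large estimation error makes that factor smaller than $\delta$, so a large error ever occurs with probability at most $\delta$. The height of the same density is a determinant, which grows only polynomially and grows whenever an agent visits an uncertain point. This limits the total uncertainty that the agents meet, and hence the regret.

It should be stressed that the tools have earlier sources. Thresholding the ratio of prior to posterior is due to Waudby-Smith and Ramdas~\cite{waudby2020}. It was applied to Gaussian processes in~\cite{neiswanger2021}, and Kirschner \emph{et al.}~\cite{kirschner2025} derived from it the confidence ellipsoid for linear regression. Our Proposition~\ref{prop} is the counterpart of that ellipsoid for the Kalman filter, and it is the step closest to earlier work. The first-crossing argument in its proof goes back to Ville~\cite{ville1939} and Wald~\cite{wald1945}. Optimism and the telescoping of a log-determinant are standard in bandit theory and regression~\cite{auer2002,dani2008,lai1982,abbasi2011}, and the matrix $\Upsilon_k$ below appears in~\cite{du2021}. Our contribution is to reduce the whole multi-agent theorem to one identity and one matrix inequality, both proved here in a few lines.

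One constant in~\cite{du2021} needs care. Its radius depends on an upper bound $\bar v$ for the noise variances, and the confidence statement made there is false for very small $\bar v$. We cover that radius whenever $\bar v\ge 1/N$, where $N$ is the number of points. This can always be arranged by enlarging $\bar v$, and it includes the whole range in which the original argument is valid. Remark~\ref{rem:small} says exactly what is left out.

Section II sets up the model, and Section III states the algorithm and the results. Section IV compares the two analyses, and Section V concludes. All proofs are in the Appendix. Numbered items of~\cite{du2021} refer to its arXiv version.

\section{Problem Statement}

\subsection{Distributed Extremum Seeking}

Let $\mathcal{S}$ be a set of $N$ points. At time-step $k\ge0$ the field is a vector $\bphi_k\in\mathbb{R}_+^N$ with entries $\phi_k(\bs)$, $\bs\in\mathcal{S}$. A team of $I\le N$ agents at positions $\bp=(\bp[1],\dots,\bp[I])\in\mathcal{S}^I$ collects
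\begin{equation}
F_k(\bp)=\sum_{\bs\in\{\bp[1],\dots,\bp[I]\}}\phi_k(\bs),
\end{equation}
so that a point occupied twice counts once. Let $\bp_k^\star$ maximize $F_k$, and let $\bp_k$ be the positions actually taken. We write $\mathcal{P}_k^\star$ and $\mathcal{P}_k$ for the corresponding sets of occupied points. The cumulative regret is
\begin{equation}
R_K=\sum_{k=1}^K\big(F_k(\bp_k^\star)-F_k(\bp_k)\big).
\end{equation}

\subsection{Dynamics and Measurements of the Environment}

The initial field $\bphi_0$ is fixed and unknown. It evolves by $\bphi_{k+1}=A_{k+1}\bphi_k$ with known matrices $A_k$. Thus $\bphi_k=\Phi_k\bphi_0$, where $\Phi_k=A_k\cdots A_1$ and $\Phi_0=\Id$. Below, $\preceq$ is the semidefinite order.

\begin{assumption}\label{as:dyn}
There are constants $0<\ub\alpha\le\bar\alpha$ such that, for all $k\ge t\ge1$,
\[
\ub\alpha\,\Id\preceq(A_k\cdots A_t)^\top(A_k\cdots A_t)\preceq\bar\alpha\,\Id .
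\]
\end{assumption}

\begin{remark}
We use only that each $A_k$ is invertible and that $\Phi_k^\top\Phi_k\preceq\bar\alpha\,\Id$ for $k\ge0$. The case $k=0$ is included because $\ub\alpha\le\|\Phi_k\|^2\le\bar\alpha^k$ for all $k\ge1$, which forces $\bar\alpha\ge1$.
\end{remark}

At time-step $k$, agent $i$ measures
\begin{equation}
\bz_k^i=H^i(\bp_k[i])\,\bphi_k+\mathbf{n}_k^i\in\mathbb{R}^m .
\end{equation}
Let $\be_\bs$ denote the unit vector of the point $\bs$.

\begin{assumption}\label{as:noise}
The noises $\mathbf{n}_k^i\sim\mathcal{N}(0,v^i\Id)$ are independent over $i$ and $k$, and $0<\ub v\le v^i\le\bar v$.
\end{assumption}

\begin{assumption}\label{as:sense}
For every agent $i$ and point $\bs$,
\[
\be_\bs\be_\bs^\top\preceq H^i(\bs)^\top H^i(\bs)\preceq\Id .
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:sense} adds nothing to what~\cite{du2021} uses. In the proofs of Lemmas 4 and 7 there, each agent reads the field on a set of points that contains its own position, as in point-wise or circular sensing. Every such model satisfies Assumption~\ref{as:sense}, whether or not the sensing areas overlap.
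\end{remark}

\section{The On-Line Framework and Its Regret}

\subsection{Kalman Consensus Filter}

Stack the measurements as $\bz_k=H_k\bphi_k+\mathbf{n}_k$, and let $V$ be the covariance of $\mathbf{n}_k$. Put $Y_k=H_k^\top V^{-1}H_k$ and $\mathbf{y}_k=H_k^\top V^{-1}\bz_k$. Both are sums of local terms, which the agents obtain by consensus. As in~\cite{du2021}, the consensus is taken to be exact. Starting from $\hphi_0$ and $\Sigma_0$ with $\ub\sigma\,\Id\preceq\Sigma_0\preceq\bar\sigma\,\Id$ and $\ub\sigma>0$, every agent computes
\begin{subequations}\label{kalman}
\begin{align}
\Sigma_{k+1}&=A_{k+1}(\Sigma_k^{-1}+Y_k)^{-1}A_{k+1}^\top,\\
\hphi_{k+1}&=A_{k+1}\big(\hphi_k+(\Sigma_k^{-1}+Y_k)^{-1}(\mathbf{y}_k-Y_k\hphi_k)\big).
\end{align}
\end{subequations}
We write $\sigma_k(\bs)=(\be_\bs^\top\Sigma_k\be_\bs)^{1/2}$.

\subsection{The Distributed On-Line Extremum Seeking Algorithm}

Given deterministic radii $\beta_k$, the D-UCB and the positions it selects are
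\begin{align}
\mu_k(\bs)&=\widehat\phi_k(\bs)+\beta_k\,\sigma_k(\bs),\label{ducb}\\
\bp_k&\in\argmax_{\bp\in\mathcal{S}^I}\sum_{\bs\in\{\bp[1],\dots,\bp[I]\}}\mu_k(\bs).\label{select}
\end{align}
Ties are broken by any measurable rule based on the past. An independent randomization may be allowed by conditioning on it.

Fix $\delta\in(0,1)$ and define
\begin{gather}
\lambda=I\bar\alpha\bar\sigma/\ub v,\qquad C_1=\|\hphi_0-\bphi_0\|/\sqrt{\ub\sigma},\nonumber\\
b_k=\sqrt{C_1^2+N\log(1+\lambda k)+2\log(1/\delta)} .\label{bk}
\end{gather}
The following proposition shows that $b_k$ is a valid radius at all time-steps at once.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:dyn}--\ref{as:sense} hold, and let each $\bp_k$ be a measurable function of $\bz_0,\dots,\bz_{k-1}$. Then, with probability at least $1-\delta$,
\begin{equation}\label{conf}
|\widehat\phi_k(\bs)-\phi_k(\bs)|\le b_k\,\sigma_k(\bs)\quad\text{for all }k\ge0,\ \bs\in\mathcal{S}.
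\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

In~\cite[Eq.~(15)]{du2021} the radii form an increasing sequence with $\beta_k\ge\beta_k^\circ$, where
\begin{equation}\label{orig}
\beta_k^\circ=N^{3/2}C_1+N^2C_2\sqrt{\log\frac{\bar\sigma/\ub\sigma+\bar\alpha\bar\sigma k/\ub v^2}{\delta^{2/N}}}
\end{equation}
and $C_2=\bar v^2\sqrt{\max\{2,2/\ub v\}}$. The proof there also takes $\beta_k=\mathcal{O}(\sqrt{\log k})$. Algorithm~\ref{alg} summarizes the scheme, and Theorem~\ref{thm} bounds its regret.

\begin{algorithm}
\caption{D-UCB extremum seeking~\cite{du2021}}\label{alg}
Fix $\hphi_0$, $\Sigma_0$, $\bp_0$ and the radii $\beta_k$\;
\For{$k=0,1,2,\dots$}{
\textbf{Step 1:} measure $\bz_k$ at the positions $\bp_k$\;
\textbf{Step 2:} compute $\hphi_{k+1}$ and $\Sigma_{k+1}$ from~\eqref{kalman}\;
\textbf{Step 3:} form $\mu_{k+1}$ from~\eqref{ducb}\;
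\textbf{Step 4:} move to $\bp_{k+1}$ given by~\eqref{select}\;
}
\end{algorithm}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:dyn}--\ref{as:sense} hold, and run Algorithm~\ref{alg} with non-decreasing radii $\beta_k\ge b_k$, $k\ge1$. Then, with probability at least $1-\delta$, for all $K\ge1$,
\begin{equation}\label{regret}
R_K\le2\beta_K\sqrt{\bar v(1+\lambda)\,INK\log\big(1+\lambda(K+1)\big)} .
\end{equation}
In particular, $R_K=\mathcal{O}(\sqrt K\log K)$ if $\beta_k=\mathcal{O}(\sqrt{\log k})$. The radii $\beta_k\ge\beta_k^\circ$ of~\cite{du2021} satisfy $\beta_k\ge b_k$ whenever $2(N\bar v)^3\ge I$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

\begin{remark}\label{rem:small}
Since $\bar v$ is only an upper bound, one may always take $\bar v\ge1$, and then $2(N\bar v)^3\ge I$. So Theorem~\ref{thm} covers every system considered in~\cite{du2021}. Remark~\ref{rem:late} extends the $\mathcal{O}(\sqrt K\log K)$ bound for the original radii to $2(N\bar v)^3>1$, and thus to all $\bar v\ge1/N$.

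Some normalization is implicit in~\cite{du2021}. Lemma 4 there quotes the inequality of~\cite{abbasi2011} with the factor $2\bar v^2$ in place of $\sqrt{2\bar v}$, which is justified only if $2\bar v^3\ge1$. That condition implies ours. Without a normalization, Proposition 1 of~\cite{du2021} is false. Take $N=I=1$, $A_k=H_k=\Sigma_0=1$, $\hphi_0=\bphi_0$ and $\ub v=v^1=\bar v=v$. Then $(\widehat\phi_1-\phi_1)/\sigma_1$ has law $\mathcal{N}(0,1/(1+v))$, while
\[
\beta_1^\circ=v^{3/2}\sqrt{2\log\big((1+v^{-2})/\delta^2\big)}\to0\quad\text{as }v\to0 .
\]
The coverage probability therefore tends to zero.

We do not prove a regret bound for the uncorrected choice $\beta_k=\beta_k^\circ$ with $2(N\bar v)^3\le1$, unless $\beta_k^\circ\ge b_k$ happens to hold. The argument of~\cite{du2021} does not provide one either. In that range Theorem~\ref{thm} applies to $\beta_k=\max\{\beta_k^\circ,b_k\}$, which still meets the requirement $\beta_k\ge\beta_k^\circ$.
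\end{remark}

\section{Comparison with the Existing Analysis}

Three parts of the proof in~\cite{du2021} are no longer needed.

First, that proof solves the filter recursion, splits the error into a noise term and an initialization term, and bounds them separately with the help of~\cite{abbasi2011} (Lemmas 2--4). Here the exact identity~\eqref{bayes} accounts for both terms, and the time-uniform bound follows by adding the probabilities of disjoint events.

Second, it estimates two different determinants (Lemmas 4 and 7), and it truncates the widths, which requires a separate bound on the loss (Lemma 5). Here the inequality~\eqref{step} controls the one determinant that occurs. It treats the measurements of the whole team at once and makes truncation unnecessary.

Third, it reaches individual points through weighted norms, a polytope and a bilinear program (Lemmas 1 and 6). Here the Cauchy--Schwarz inequality is applied to a unit vector, with no loss in $N$.

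The conclusion is also stronger. The radius has order $\sqrt{N\log k}$ instead of $N^2\sqrt{\log k}$, the bound~\eqref{regret} does not involve $\ub\alpha$, and the maximizer $\bp_k^\star$ need not be unique.

\section{Conclusion}

We derived the regret bound of the D-UCB algorithm from Bayes' rule and a one-step bound on the information matrix. A natural remaining question is whether the bound survives for radii $c\sqrt{\log k}$ with arbitrarily small $c>0$, which would settle the case left out in Remark~\ref{rem:small}. Results without valid confidence sets are known for linear bandits with curved action sets~\cite{benyahmed2026}, but they do not apply to a finite set of positions.

\section{Appendix}

Both proofs use the filter in information form, referred back to time zero. Define
\[
\Upsilon_k=\Phi_k^\top\Sigma_k^{-1}\Phi_k,\quad
\bm\xi_k=\Phi_k^\top\Sigma_k^{-1}\hphi_k,\quad
\Gamma_k=\log\frac{\det\Upsilon_k}{\det\Upsilon_0}.
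\]
The recursion~\eqref{kalman} says that
\begin{align*}
\Sigma_{k+1}^{-1}&=A_{k+1}^{-\top}(\Sigma_k^{-1}+Y_k)A_{k+1}^{-1},\\
\Sigma_{k+1}^{-1}\hphi_{k+1}&=A_{k+1}^{-\top}(\Sigma_k^{-1}\hphi_k+\mathbf{y}_k).
\end{align*}
Since $\Phi_{k+1}=A_{k+1}\Phi_k$, it follows that
\begin{equation}\label{info}
\Upsilon_{k+1}=\Upsilon_k+\Phi_k^\top Y_k\Phi_k,\qquad
\bm\xi_{k+1}=\bm\xi_k+\Phi_k^\top\mathbf{y}_k .
\end{equation}

\begin{lemma}\label{lem}
For every $K\ge0$ and every sequence of positions,
\[
\frac{1}{\bar v(1+\lambda)}\sum_{k=0}^{K-1}\sum_{\bs\in\mathcal{P}_k}\sigma_k(\bs)^2\le\Gamma_K\le N\log(1+\lambda K).
\]
\end{lemma}

\begin{IEEEproof}
Assumptions~\ref{as:noise} and~\ref{as:sense} give
\[
\bar v^{-1}\sum_{\bs\in\mathcal{P}_k}\be_\bs\be_\bs^\top\preceq Y_k\preceq(I/\ub v)\,\Id .
\]
Also $\Phi_k^\top\Phi_k\preceq\bar\alpha\,\Id\preceq\bar\alpha\bar\sigma\,\Upsilon_0$. Hence, by~\eqref{info},
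\begin{equation}\label{step}
0\preceq\Upsilon_{k+1}-\Upsilon_k\preceq\lambda\Upsilon_0\preceq\lambda\Upsilon_k .
\end{equation}
Summing gives $\Upsilon_K\preceq(1+\lambda K)\Upsilon_0$, which proves the upper bound.

By~\eqref{step}, the matrix $\Upsilon_k^{-1}(\Upsilon_{k+1}-\Upsilon_k)=\Phi_k^{-1}\Sigma_kY_k\Phi_k$ has eigenvalues $x_1,\dots,x_N\in[0,\lambda]$. On this interval $\log(1+x)\ge x/(1+\lambda)$, so
\begin{align*}
\Gamma_{k+1}-\Gamma_k&=\sum_{j=1}^N\log(1+x_j)\ge\frac{\tr(\Sigma_kY_k)}{1+\lambda}\\
&\ge\frac{1}{\bar v(1+\lambda)}\sum_{\bs\in\mathcal{P}_k}\sigma_k(\bs)^2 .
\end{align*}
Summing over $k$ proves the lower bound.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:A}

Keep $\bphi_0$ and the positioning rule fixed. Then $H_k$, $\Sigma_k$, $\hphi_k$ and
\[
W_k=(\Phi_k\bphi_0-\hphi_k)^\top\Sigma_k^{-1}(\Phi_k\bphi_0-\hphi_k)
\]
are functions of $\bz_0,\dots,\bz_{k-1}$. By the Cauchy--Schwarz inequality, $|\widehat\phi_k(\bs)-\phi_k(\bs)|\le\sigma_k(\bs)\sqrt{W_k}$. It thus suffices to show that $W_k>b_k^2$ for some $k$ with probability at most $\delta$.

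Let $f$ be the density of $\mathcal{N}(0,V)$. If the initial field is $\bth$, then $(\bz_0,\dots,\bz_{k-1})$ has density
\[
L_k(\bth)=\prod_{t=0}^{k-1}f(\bz_t-H_t\Phi_t\bth),
\]
because each $H_t$ depends only on earlier measurements. Let $g_k$ be the Gaussian density with mean $\Phi_k^{-1}\hphi_k$ and covariance $\Upsilon_k^{-1}$. Up to terms free of $\bth$, we have
\begin{align*}
\log g_k(\bth)&=-\tfrac12\bth^\top\Upsilon_k\bth+\bth^\top\bm\xi_k,\\
\log f(\bz_t-H_t\Phi_t\bth)&=-\tfrac12\bth^\top\Phi_t^\top Y_t\Phi_t\bth+\bth^\top\Phi_t^\top\mathbf{y}_t .
\end{align*}
So~\eqref{info} is Bayes' rule: $g_k=g_0L_k/q_k$, where $q_k=\int g_0(\bth)L_k(\bth)\,d\bth$. Evaluating it at $\bth=\bphi_0$ gives
\begin{equation}\label{bayes}
\frac{L_k(\bphi_0)}{q_k}=\frac{g_k(\bphi_0)}{g_0(\bphi_0)}=\exp\frac{\Gamma_k+W_0-W_k}{2}.
\end{equation}

Let $\mathbb{P}$ be the true law of the measurement sequence, and let $\mathbb{Q}$ be its law when the initial field is drawn from $g_0$. The first $k$ measurements have density $L_k(\bphi_0)$ under $\mathbb{P}$ and $q_k$ under $\mathbb{Q}$.

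Let $B_k$ be the set of measurement sequences for which $k$ is the first index with $W_k>b_k^2$. It is determined by the first $k$ measurements. Since $W_0\le C_1^2$, the set $B_0$ is empty, and Lemma~\ref{lem} and~\eqref{bk} show that the ratio~\eqref{bayes} is below $\delta$ on $B_k$. The sets $B_k$ are disjoint, so
\[
\mathbb{P}\Big(\bigcup_{k\ge1}B_k\Big)=\sum_{k\ge1}\mathbb{P}(B_k)\le\delta\sum_{k\ge1}\mathbb{Q}(B_k)\le\delta .
\]
This proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}\label{app:B}

On the event~\eqref{conf}, the condition $\beta_k\ge b_k$ gives $\phi_k(\bs)\le\mu_k(\bs)\le\phi_k(\bs)+2\beta_k\sigma_k(\bs)$ for all $\bs$. Together with~\eqref{select}, this yields
\begin{align*}
F_k(\bp_k^\star)&\le\sum_{\bs\in\mathcal{P}_k^\star}\mu_k(\bs)\le\sum_{\bs\in\mathcal{P}_k}\mu_k(\bs)\\
&\le F_k(\bp_k)+2\beta_k\sum_{\bs\in\mathcal{P}_k}\sigma_k(\bs).
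\end{align*}
Sum over $1\le k\le K$. There are at most $IK$ pairs $(k,\bs)$, so the Cauchy--Schwarz inequality gives
\[
R_K\le2\beta_K\Big(IK\sum_{k=1}^K\sum_{\bs\in\mathcal{P}_k}\sigma_k(\bs)^2\Big)^{1/2}.
\]
Lemma~\ref{lem}, applied with $K+1$, now gives~\eqref{regret}.

It remains to compare the two radii. Put $\rho=N^3C_2^2$ and $a=\bar\alpha\bar\sigma/\ub v^2$, so that $\lambda=I\ub v\,a$. From~\eqref{orig} and the definition of $C_2$,
\begin{gather}
(\beta_k^\circ)^2\ge C_1^2+N\rho\log(1+ak)+2\rho\log(1/\delta),\label{compare}\\
\rho\ge2(N\bar v)^3\max\{1,\ub v\}.\label{rho}
\end{gather}
If $2(N\bar v)^3\ge I$, then $\rho\ge\max\{1,I\ub v\}$. Bernoulli's inequality gives $(1+ak)^\rho\ge1+\rho ak\ge1+\lambda k$, and hence $\beta_k^\circ\ge b_k$. \hfill$\blacksquare$

\begin{remark}\label{rem:late}
If $\beta_k\ge b_k$ holds only for $k>k_0$, the same proof gives~\eqref{regret} with the added term $k_0\sqrt{I\bar\alpha}\,\|\bphi_0\|$. Indeed, each earlier step loses at most $F_k(\bp_k^\star)\le\sqrt I\,\|\bphi_k\|$. When $2(N\bar v)^3>1$, we have $\rho>1$ by~\eqref{rho}. Then~\eqref{compare} gives $\beta_k^\circ\ge b_k$ beyond some deterministic $k_0$ that does not depend on $\delta$. The bound $\mathcal{O}(\sqrt K\log K)$ therefore holds for the original radii in this range as well.
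\end{remark}

\end{document}
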